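\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Counting Proof of the Universal Coverage Law\\under Recursive Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal thresholds can be learned in stages, each among the cases that passed the earlier ones. \citet{yang2026} showed that a fresh fold per stage makes every prefix of this procedure valid. They also showed that, for atomless scores, the survivor counts and realized coverages form a \emph{Binomial-thinned Beta chain} that depends on neither the data law nor the scores. We derive both theorems at full strength from one count. Add $\ell$ test cases to a fold and count the ways of placing the test labels. The $\ell$-th moment of the stage coverage is then a ratio of two binomial coefficients. The first moment gives the coverage guarantee, with or without ties, and the exact slack. All the moments together give the Beta law. The proof needs no conditional law for the selected sample, no probability integral transform, and no distribution theory for order statistics.
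\end{abstract}

\section{Introduction}
\label{sec:introduction}

Conformal prediction sets a threshold by ranking held-out scores, and its coverage holds whatever the data distribution. Some decisions, such as the stock levels of a serial inventory system, involve a sequence of nested requirements. Each threshold then matters only for the cases that met the earlier ones, and its score may be refitted after the earlier thresholds are known.

\citet{yang2026} give each stage its own calibration fold. Their main result, the universal coverage law (their Theorem~2), identifies the joint distribution of all survivor counts and realized coverages. It accompanies a marginal guarantee for every prefix (their Theorem~1). Their proof first shows that the selected scores are conditionally i.i.d. It then uses three separate arguments: a uniform rank for the mean coverage, a leave-one-out count for ties, and a reduction to uniform order statistics for the Beta law.

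We replace the selection lemma and these three arguments by one observation. Suppose that a fold has $m$ survivors, that the threshold has rank $r$, and that $\ell$ test cases also survive. List these $m+\ell$ cases by increasing score. Without ties, \emph{the test cases all pass exactly when they all lie in the first $r+\ell-1$ places}. This holds for $\binom{r+\ell-1}{\ell}$ of the $\binom{m+\ell}{\ell}$ possible sets of places, and the ratio is the $\ell$-th moment of $\mathrm{Beta}(r,m+1-r)$. The note has two parts:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item \emph{One count for a stage.} We count in the fold before selection, where the probability of selection cancels. The same count covers tied scores, empty survivor sets and infinite thresholds (Lemma~\ref{lem:count}).
\item \emph{The sequential results.} From the count we read off prefix coverage, the universal chain with its four consequences, and the finite-rank slack bound (Theorems~\ref{thm:coverage} and~\ref{thm:law}; Proposition~\ref{prop:slack}).
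\end{enumerate}
The statements in (ii) are due to \citet{yang2026}. Finding a Beta law by counting subsets of an enlarged sample is also a known method \citep{campi2008,calafiore2026}; see Section~\ref{sec:related}. Our contribution is a form of that count which absorbs the selection step and the ties.

\section{Problem Setup}
\label{sec:setup}

Let $P$ be a probability law on a measurable space $\mathcal Z$. The calibration cases $Z_1,\ldots,Z_N$ and the test case $Z$ are independent draws from $P$. Each stage $k=1,\ldots,K$ has a real-valued score $R_k$ and a threshold $\hat t_k$, which define the nested sets
\[
 E_0=\mathcal Z,\qquad E_k=E_{k-1}\cap\{z:R_k(z)\le\hat t_k\}.
\]
A case in $E_{k-1}$ is a \emph{survivor} at stage $k$. The aim is $\Pbb(Z\in E_k)\ge a_k$ for prescribed levels $1=a_0>a_1>\cdots>a_K>0$. Write $\beta_k=a_k/a_{k-1}\in(0,1)$ and $\varepsilon_k=a_{k-1}-a_k$. For an integer $m\ge0$, put
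\[
 r_k(m)=\lceil(m+1)\beta_k\rceil\in\{1,\ldots,m+1\},\qquad
 \theta_k(m)=\frac{r_k(m)}{m+1}-\beta_k\in\Bigl[0,\frac1{m+1}\Bigr).
\]

\section{Method}
\label{sec:method}

We recall the procedure of \citet{yang2026}. The calibration indices are divided into disjoint folds $\mathcal I_1,\ldots,\mathcal I_K$ of deterministic sizes $N_1,\ldots,N_K$. The $\sigma$-field $\mathcal F_0$ records this division, the training data and any auxiliary randomness; it is independent of $(Z_1,\ldots,Z_N,Z)$. Let $\mathcal F_k$ be generated by $\mathcal F_0$ and the first $k$ folds. Scores are \emph{predictable}: $R_k(z)$ is a jointly measurable function of $z$ and the history $\mathcal F_{k-1}$. This allows any refitting on earlier folds.

Stage $k$ selects $\mathcal K_k=\{i\in\mathcal I_k:Z_i\in E_{k-1}\}$, of size $M_k$, and sets
\[
 \hat t_k=\ord_{r_k(M_k)}\bigl(\{R_k(Z_i):i\in\mathcal K_k\}\cup\{+\infty\}\bigr),
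\]
where $\ord_r$ is the $r$-th smallest element of a multiset. The stage \emph{abstains} if $\hat t_k=+\infty$. A real number exceeds the $r$-th smallest element exactly when at least $r$ elements lie strictly below it. So for $z\in E_{k-1}$, whether or not the stage abstains,
\begin{equation}
 z\in E_k\iff\#\{i\in\mathcal K_k:R_k(Z_i)<R_k(z)\}<r_k(M_k).
 \label{eq:pass}
\end{equation}

Fold $k$ and the test case are independent of $\mathcal F_{k-1}$. By Fubini's theorem, conditioning on $\mathcal F_{k-1}$ therefore amounts to holding $E_{k-1}$ and $R_k$ fixed while these cases remain i.i.d.\ from $P$. We call this \emph{fixing a history}.

\section{Theory}
\label{sec:theory}

\subsection{Coverage}

The realized prefix coverage is $p_k=\Pbb(Z\in E_k\mid\mathcal F_k)$, with $p_0=1$. Since $Z$ is independent of $\mathcal F_K$, Fubini's theorem gives
\begin{equation}
 p_k=P(E_k)=\Pbb(Z\in E_k\mid\mathcal F_K)\quad\text{almost surely}.
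 \label{eq:mass}
\end{equation}
If $p_{k-1}>0$, the score of a surviving test case has cdf $\mathcal H_k(t)=P(E_{k-1}\cap\{R_k\le t\})/p_{k-1}$ given $\mathcal F_{k-1}$, and the stage coverage is $V_k=\mathcal H_k(\hat t_k)$. If $p_{k-1}=0$, put $V_k=1$. In both cases the definition of $E_k$ gives
\begin{equation}
 p_k=p_{k-1}V_k.
 \label{eq:product}
\end{equation}
We call the scores \emph{atomless} if, for each $k$, $\mathcal H_k$ is almost surely continuous on $\{p_{k-1}>0\}$.

\begin{lemma}[Moments of the stage coverage]
\label{lem:count}
Fix a history with $p_{k-1}>0$ and an $m$ with $\Pbb(M_k=m\mid\mathcal F_{k-1})>0$, and let $r=r_k(m)$. For every integer $\ell\ge1$,
\begin{equation}
 \E[V_k^\ell\mid\mathcal F_{k-1},M_k=m]\ \ge\ \binom{r+\ell-1}{\ell}\Big/\binom{m+\ell}{\ell},
 \label{eq:moments}
\end{equation}
with equality if $\mathcal H_k$ is continuous.
\end{lemma}

The left side is the chance that $\ell$ surviving test cases all pass. The right side is the count described in Section~\ref{sec:introduction}. Appendix~\ref{app:count} gives the details.

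\begin{theorem}[Sequential coverage]
\label{thm:coverage}
For every history and count as in Lemma~\ref{lem:count},
\begin{equation}
 \Pbb\{R_k(Z)\le\hat t_k\mid Z\in E_{k-1},\mathcal F_{k-1},M_k=m\}
 \ \ge\ \frac{r_k(m)}{m+1}\in\Bigl[\beta_k,\beta_k+\frac1{m+1}\Bigr),
 \label{eq:stage}
\end{equation}
with equality for atomless scores. With or without atoms, $\Pbb(Z\in E_k)\ge a_k$ for all $k$.
\end{theorem}

This follows from the case $\ell=1$ (Appendix~\ref{app:coverage}). With ties, the left side of \eqref{eq:stage} can lie above the displayed interval: a constant score with $m=3$ and $\beta_k=1/2$ makes it $1$.

\begin{theorem}[Universal coverage law]
\label{thm:law}
Let the scores be atomless. At each stage $k$:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item almost surely, $\Pbb(Z\in E_k\mid\mathcal F_K)=p_k=p_{k-1}V_k$;
\item given $\mathcal F_{k-1}$, the count $M_k$ is $\operatorname{Binomial}(N_k,p_{k-1})$;
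\item given $\mathcal F_{k-1}$ and $M_k=m$, the stage coverage $V_k$ is $\mathrm{Beta}(r_k(m),m+1-r_k(m))$ when $r_k(m)\le m$, and equals $1$ otherwise.
\end{enumerate}
The pairs $(M_k,p_k)_{k\le K}$ form a Markov chain whose $k$-th transition is determined by $(N_k,\beta_k)$. Their joint law thus depends neither on $P$ nor on the predictable scores. Moreover:
\begin{itemize}
\item[(C1)] $\Pbb(Z\in E_k)-a_k=\sum_{j=1}^k(a_k/a_j)\,\E[p_{j-1}\theta_j(M_j)]$.
\item[(C2)] For given fold sizes and levels, refitting the scores does not change the law of $(p_k)_{k\le K}$.
\item[(C3)] Stage $k$ abstains exactly when $M_k<m_k^*:=\lceil\beta_k/(1-\beta_k)\rceil=\lceil a_k/\varepsilon_k\rceil$. The joint law of the abstention indicators depends only on the fold sizes and levels.
\item[(C4)] For any $\tau_1,\ldots,\tau_K$, the probability $\Pbb(p_k\ge a_k-\tau_k\text{ for all }k)$ is that of the same event for the chain. It is therefore distribution-free and can be obtained by simulation.
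\end{itemize}
\end{theorem}

Part (iii) holds because the right side of \eqref{eq:moments} is the moment sequence of the stated law (Appendix~\ref{app:law}). The count also bounds each term of (C1), which gives the next result (Appendix~\ref{app:slack}).

\begin{proposition}[Finite-rank slack]
\label{prop:slack}
For atomless scores,
\[
 0\le\Pbb(Z\in E_k)-a_k\le\sum_{j=1}^k\frac{a_k/a_j}{N_j+1}.
\]
\end{proposition}

\subsection{Comparison of Proofs}

The only earlier proof of these results that we know is the original one. It is elementary, but it uses a different tool for each conclusion. Table~\ref{tab:comparison} shows what becomes of each step.

\begin{table}[!ht]
\centering\small
\caption{Steps of the original proof and their replacements. Appendix numbers refer to \citet{yang2026}.}
\label{tab:comparison}
\begin{tabular}{@{}p{0.17\linewidth}p{0.50\linewidth}p{0.26\linewidth}@{}}
\toprule
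Step & Original proof & This proof\\
\midrule
Selection & Conditional product law of the survivors, by mixing over their index sets (G.3) & Not needed\\
\addlinespace[2pt]
Stage coverage & Uniform test rank, with the infinite threshold treated apart (G.4) & The count, $\ell=1$\\
\addlinespace[2pt]
Ties & A separate leave-one-out argument (G.4) & The count, $\ell=1$\\
\addlinespace[2pt]
Beta law & Probability integral transform, monotone images of order statistics, and the known law of a uniform order statistic (G.6) & The count, all $\ell$, and uniqueness from moments\\
\addlinespace[2pt]
Prefixes, (C1) & A chain rule and two recursions (G.4, G.6) & One telescoping sum\\
\addlinespace[2pt]
Slack bound & A reciprocal binomial moment, by integrating the generating function (G.7) & The count, $\ell=1$\\
\bottomrule
\end{tabular}
\end{table}

Besides Fubini's theorem, we use two textbook facts. The first is Euler's integral
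\[
 \int_0^1v^i(1-v)^j\,\mathrm dv=\frac{i!\,j!}{(i+j+1)!}\qquad(i,j=0,1,2,\ldots).
\]
The second is that two probability laws on $[0,1]$ with the same moments are equal, since polynomials are dense in $C[0,1]$. Each is used once, to recognize the Beta law. Theorem~\ref{thm:coverage}, identity (C1) and Proposition~\ref{prop:slack} need neither.

\section{Related Work}
\label{sec:related}

The Beta law for the coverage of an order statistic goes back to the tolerance limits of \citet{wilks1941}. For single-stage conformal prediction, see \citet[Proposition~2b]{vovk2012} and \citet[Theorem~4.1]{angelopoulos2024}. Without selection, the ratio in \eqref{eq:moments} is a classical exceedance probability \citep{gumbel1950}. \citet{marques2023} derives the Beta-binomial law of the number of covered test cases by induction and then applies de Finetti's theorem. \citet{gazin2024} describe the joint law of conformal $p$-values by a P\'olya urn. We need only the probability that every test case is covered.

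Reading the $\ell$-th moment of the measure of a random set as the chance that it contains $\ell$ independent points is the device of \citet{robbins1944}. In scenario optimization, \citet{campi2008} obtain a Beta law from a subset count and a moment problem. The closest argument to ours is that of \citet[Theorem~4.1 and Section~5.1]{calafiore2026}. He enlarges the sample, splits it at random, and identifies the risk from its moments, with split conformal calibration as one example. His theorem conditions on the size of a boundary set, which must stay the same when accepted points outside it are deleted. Here the natural boundary consists of the $M_k+1-r_k(M_k)$ highest-scoring survivors, and it lacks that property because its size moves with $M_k$. Passing to the selected sample and freezing the rank would restore the property, but would bring back the selection lemma. We instead compare two counts over the same unselected pool.

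For one test case, counting over symmetric positions is the usual proof of conformal validity. \citet{jin2025} use swaps with the test case to handle selection, and \citet{li2026} count exclusions across stages that share a calibration sample. \citet{yang2026} themselves use one-test-case counts for ties and for strict reuse of survivors.

\section{Conclusion}

Given the history, the law of a stage is determined by how often $\ell$ surviving test cases all pass, and this is a count of label positions. One test case gives validity and slack. Arbitrarily many give the universal chain.

With ties, Lemma~\ref{lem:count} compares moments only. That suffices for Theorem~\ref{thm:coverage}, but it does not by itself give stochastic domination. We have not revisited the results of \citet{yang2026} on data reuse or inventory cost.

\section*{AI Use Statement}
An AI system produced the proofs and the text of this note. The proofs have not been checked in a proof assistant.

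\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:count}}
\label{app:count}

All probabilities here are taken with the history fixed.

\paragraph{Write the moment as a ratio of probabilities.}
Draw $\ell$ test cases from $P$, independently of each other and of fold $k$. Let
\[
 A=\{M_k=m,\ \text{all test cases lie in }E_{k-1}\},\qquad
 B=\{M_k=m,\ \text{all test cases lie in }E_k\}.
\]
Integrating over the test cases and using \eqref{eq:product} gives $\Pbb(A)=p_{k-1}^\ell\Pbb(M_k=m)>0$ and $\Pbb(B)=p_{k-1}^\ell\E[V_k^\ell\mathbf 1\{M_k=m\}]$. The left side of \eqref{eq:moments} is therefore $\Pbb(B)/\Pbb(A)$.

\paragraph{Count the test labels.}
The same experiment can be run in another order. First draw a pool of $N_k+\ell$ i.i.d.\ cases. Then choose a uniformly random set $T$ of $\ell$ indices as the test cases, and let the others form the fold. Both $A$ and $B$ require the pool to contain exactly $m+\ell$ survivors. Let $\pi_m$ be the probability that it does.

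Fix such a pool and list its survivors by increasing score, breaking ties by index. Then $A$ occurs exactly when $T$ is contained in the list. In that case, let $j$ be the place of the last member of $T$. This member has the largest test score, so $B$ occurs exactly when it passes. The number of calibration survivors with a strictly smaller score is at most $j-\ell$, and equals $j-\ell$ if the list has no ties. By \eqref{eq:pass}, $B$ occurs if $j-\ell<r$, that is, if $T$ lies in the first $r+\ell-1$ places. Without ties, it occurs only then. Averaging over the pool gives
\begin{equation}
 \Pbb(A)=\pi_m\frac{\binom{m+\ell}{\ell}}{\binom{N_k+\ell}{\ell}},\qquad
 \Pbb(B)\ge\pi_m\frac{\binom{r+\ell-1}{\ell}}{\binom{N_k+\ell}{\ell}}.
 \label{eq:count}
\end{equation}
Dividing proves \eqref{eq:moments}. If $\mathcal H_k$ is continuous, then $P(E_{k-1}\cap\{R_k=t\})=0$ for every $t$. The list then almost surely has no ties, and equality holds. \qed

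\subsection{Proof of Theorem~\ref{thm:coverage}}
\label{app:coverage}

For $\ell=1$, the ratio $\Pbb(B)/\Pbb(A)$ is the left side of \eqref{eq:stage}, and the right side of \eqref{eq:moments} is $r_k(m)/(m+1)$. This proves \eqref{eq:stage} and its equality case.

By \eqref{eq:product} and the same case of the lemma,
\[
 \E[p_j\mid\mathcal F_{j-1},M_j]\ge p_{j-1}\bigl(\beta_j+\theta_j(M_j)\bigr),
\]
where both sides vanish if $p_{j-1}=0$. Take expectations, divide by $a_j=\beta_ja_{j-1}$, and sum over $j\le k$:
\begin{equation}
 \frac{\Pbb(Z\in E_k)}{a_k}-1
 =\sum_{j=1}^k\Bigl(\frac{\E p_j}{a_j}-\frac{\E p_{j-1}}{a_{j-1}}\Bigr)
 \ge\sum_{j=1}^k\frac{\E[p_{j-1}\theta_j(M_j)]}{a_j},
 \label{eq:telescope}
\end{equation}
with equality for atomless scores. The last sum is nonnegative. \qed

\subsection{Proof of Theorem~\ref{thm:law}}
\label{app:law}

\paragraph{Parts (i)--(iii).}
Part (i) is \eqref{eq:mass} and \eqref{eq:product}. With the history fixed, $M_k$ counts how many of $N_k$ independent cases fall in a set of probability $p_{k-1}$, which is (ii).

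For (iii), let $p_{k-1}>0$ and $r=r_k(m)$. If $r\le m$, Euler's integral shows that $\mathrm{Beta}(r,m+1-r)$ has $\ell$-th moment
\[
 \frac{\int_0^1v^{r+\ell-1}(1-v)^{m-r}\,\mathrm dv}{\int_0^1v^{r-1}(1-v)^{m-r}\,\mathrm dv}
 =\frac{(r+\ell-1)!\,m!}{(r-1)!\,(m+\ell)!}
 =\binom{r+\ell-1}{\ell}\Big/\binom{m+\ell}{\ell}.
\]
If $r=m+1$, the last ratio is $1$, the $\ell$-th moment of the constant $1$. Moments determine a law on $[0,1]$, so Lemma~\ref{lem:count} gives (iii). If $p_{k-1}=0$, then $M_k=0$ almost surely, $r_k(0)=1$ and $V_k=1$, as claimed.

\paragraph{The chain and its consequences.}
By (i)--(iii), the law of $(M_k,p_k)=(M_k,p_{k-1}V_k)$ given $\mathcal F_{k-1}$ is a function of $p_{k-1}$, $N_k$ and $\beta_k$ alone. The earlier pairs are $\mathcal F_{k-1}$-measurable, so this is the Markov property. These transitions and $p_0=1$ determine the joint law, which gives (C2) and (C4). The equality case of \eqref{eq:telescope}, multiplied by $a_k$, is (C1). Finally, since $M_k$ is an integer,
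\[
 \hat t_k=+\infty\iff(M_k+1)\beta_k>M_k
 \iff M_k<\frac{\beta_k}{1-\beta_k}=\frac{a_k}{\varepsilon_k}
 \iff M_k<m_k^*.
\]
The abstention indicators are thus functions of the chain, which proves (C3). \qed

\subsection{Proof of Proposition~\ref{prop:slack}}
\label{app:slack}

Fix a history at stage $j$ and take $\ell=1$. The first identity in \eqref{eq:count} reads $p_{j-1}\Pbb(M_j=m)=\pi_m(m+1)/(N_j+1)$. Its derivation did not use positivity, so it holds for every history and all $0\le m\le N_j$. The $\pi_m$ are probabilities of disjoint events, and $0\le(m+1)\theta_j(m)<1$. Hence
\[
 0\le\E[p_{j-1}\theta_j(M_j)\mid\mathcal F_{j-1}]
 =\frac1{N_j+1}\sum_{m=0}^{N_j}\pi_m(m+1)\theta_j(m)\le\frac1{N_j+1}.
\]
Take expectations and substitute in (C1). \qed

\end{document}
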